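# Minimax Regret with Unbounded Weights and Any Number of Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online prediction under logarithmic loss when the $T$ feature vectors are known in advance. The experts are the softmax (multinomial logistic) models with $K$ labels, $d$ features and no bound on the weights. For two labels and features drawn uniformly from a sphere, Drmota, Jacquet, Wu and Szpankowski found that the minimax regret grows like $(d-1)\log(T/d)$. We determine its growth for every $K$. With $D=d(K-1)$, the regret is $(D-1)\log(T/d)+O(D\log K)$, uniformly over $T\ge d\ge3$ and $K\ge2$. Thus exactly one of the $D$ parameters costs no $\log T$, however many labels there are. For large $T$ we sharpen this to $(D-1)\log(T\sqrt{\log K}/D)+O(D+K\log K)$. The lower bounds compare the Shtarkov sum with the surface area of a polytope. The upper bounds rest on a mean value inequality for convex losses and a decomposition of the weight space by spanning trees.**

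## I. Introduction

In fixed design online prediction, a learner is shown features $x^T=(x_1,\dots,x_T)$ in $\mathbb R^d$. In round $t$ it announces a distribution $Q(\cdot\mid y^{t-1})$ on $[K]=\{1,\dots,K\}$, sees the label $y_t$, and pays $-\log Q(y_t\mid y^{t-1})$. It competes with the experts

$$p_y(W,x)=\frac{e^{\langle w_y,x\rangle}}{\sum_{l=1}^K e^{\langle w_l,x\rangle}},\qquad W=(w_1,\dots,w_K),\tag{1}$$

where the weights $w_k\in\mathbb R^d$ are unrestricted. This class has $D=d(K-1)$ free parameters. Its *fixed design minimax regret* is

$$r_T^*=\inf_Q\max_{y^T}\ \log\frac{\sup_W\prod_t p_{y_t}(W,x_t)}{Q(y^T)}.$$

For $K=2$ this is logistic regression. The main theorem of Drmota, Jacquet, Wu and Szpankowski [7, Theorem 1] states that in this case $r_T^*=(d-1)\log(T/d)+O(1)$ for independent features uniform on a sphere. They count the *splittable* label sequences, which some expert fits perfectly in the limit, and then the sequences close to these.

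Neither step carries over to $K\ge3$. Splittable sequences no longer correspond to the cells of a hyperplane arrangement, so Cover's formula [5] does not count them. Moreover, the differences $w_k-w_l$ can have many orders of magnitude. One expert may then be almost deterministic on some pairs of labels and noisy on others.

*a) Our Contribution:* For the same features and all $d\ge3$, $K\ge2$, we prove

$$\mathbb E\Big|r_T^*-(D-1)\log\frac Td\Big|\le CD\log K\qquad\text{for all }T\ge d,\tag{2}$$

$$\limsup_{T\to\infty}\ \mathbb E\Big|r_T^*-(D-1)\log\frac{T\sqrt{\log K}}{D}\Big|\le C(D+K\log K),\tag{3}$$

where $C$ is an absolute constant. These are Theorems 1 and 2 below.

For $K=2$ and fixed $d$, (2) recovers the law of [7]. What we add is every $K\ge3$, with explicit dependence on $d$ and $K$. The coefficient of $\log T$ is $d(K-1)-1$, which exceeds by $K-2$ the coefficient for $K-1$ separate binary problems. When $K\le e^d$, the error in (3) is $O(D)$. In that range, (3) identifies a further term $\frac D2\log\log K$ that has no binary counterpart. It comes from the Gaussian perimeter of a partition into $K$ cells of comparable measure.

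We do not determine the $O(D)$ term, and we give no explicit threshold on $T$ for (3). The condition $d\ge3$ cannot be dropped from Theorem 1. For $K=2$ and $d=1$ the model is the Bernoulli family. For $K=d=2$ with features uniform in the disc, $\mathbb E e^{r_T^*}$ is already at least of order $T\log T$ [6, Proposition 4].

*b) Related Work:* The later results on large weights that we know of concern two labels. The authors of [7] obtain $(1+o(1))\,d\log(T/d)$ for weight radius $R\ge T$ and large $d$ in [8]. Drmota, Jacquet and Szpankowski [6] obtain $\frac d2\log T+\frac{d-2}2\log R+O(\log\log T)$ for $R\le T/(\log T)^{4.5}$, for logistic-like and probit links. For arbitrary features, Qian, Rakhlin and Zhivotovskiy [15] give regret bounds free of the weight norm. Chardon, Pathak and Zhivotovskiy [4] prove $r_T^*\le\log\sum_{i\le d}\binom Ti$.

For more labels, Foster et al. [9] give regret of order $dK\log(RT)$, which is vacuous for $R=\infty$. Jacquet, Shamir and Szpankowski [10] find precise asymptotics when the features take finitely many values.

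Several of our tools are borrowed. Changing variables through the gradient of the log-likelihood underlies the Fourier analysis in [6]; we use Moreau's proximal map [14] in a similar role. Lemma 8 uses a matrix form of the Ball–Barthe inequality [2]. The covariance in the proof of Theorem 2 is chosen by Lewis's determinant maximization [11].

## II. Problem Formulation

Adding one vector to all the $w_k$ leaves (1) unchanged. We therefore put $w_1=0$ and regard $W$, and likewise a direction $V=(v_k)$, as a point of $\mathbb R^D$. For $A\subset\mathbb R^D$ define the Shtarkov sum

$$S_T(A)=\sum_{y^T}\sup_{W\in A}\prod_{t=1}^Tp_{y_t}(W,x_t),\qquad S_T=S_T(\mathbb R^D)\ge1 .$$

Then $r_T^*=\log S_T$ [17].

Throughout, $T\ge d\ge3$, and $c,C$ are positive absolute constants that may change from line to line. Rescaling all features by one factor does not affect $S_T$, so we take $x,x_1,\dots,x_T$ independent and uniform on the sphere of radius $\sqrt d$. For a unit vector $e$, the density of $\langle e,x\rangle$ is maximal and continuous at $0$, with value $\phi_d\in[1/4,1/2]$.

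Define the convex, positively homogeneous functions

$$\Phi(W)=\mathbb E\max_k\langle w_k,x\rangle,\qquad \Phi_T(W)=\frac1T\sum_t\max_k\langle w_k,x_t\rangle .$$

Maurer's inequality [13] states that, for 1-Lipschitz $\psi$ and independent random signs,

$$\mathbb E\sup_f\sum_t\epsilon_t\psi(f(x_t))\le\sqrt2\,\mathbb E\sup_f\sum_{t,k}\epsilon_{tk}f_k(x_t).$$

Together with symmetrization, it gives

$$\mathbb E\sup_{|W|\le1}|\Phi_T(W)-\Phi(W)|\le C\sqrt{D/T}.\tag{4}$$

Suppose the $w_k$ are distinct. The *cell* $\mathcal C_k$ is the set of $x$ at which the score $\langle w_k,x\rangle$ is maximal, and $F_{kl}=\mathcal C_k\cap\mathcal C_l$ is a *wall*. Let $\sigma_{kl}$ be the uniform probability on the great sphere orthogonal to $w_k-w_l$. Put

$$c_{kl}=\frac{\phi_d\,\sigma_{kl}(F_{kl})}{|w_k-w_l|},\qquad A_{kl}=\frac{\phi_d}{|w_k-w_l|}\int_{F_{kl}}xx^\top d\sigma_{kl}.$$

Call $W$ *generic* if the $w_k$ are distinct and no three are collinear. Generic weights form an open set of full measure. On this set triple ties are $\sigma_{kl}$-null, so $c_{kl}$ and $A_{kl}$ are continuous. Moreover $\Phi$ is $C^2$ there, with Hessian form

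$$\nabla^2\Phi(W)[V]=\sum_{k<l}(v_k-v_l)^\top A_{kl}(v_k-v_l).\tag{5}$$

To see this, differentiate $\langle\nabla\Phi,V\rangle=\sum_k\mathbb E[\langle v_k,x\rangle1_{\mathcal C_k}]$. Passing to $W+sV$ displaces the wall $F_{kl}$ at $x$ by $s\langle v_k-v_l,x\rangle/|w_k-w_l|+o(s)$. The points where three scores are within $O(s)$ of each other have probability $o(s)$. Note that $W$ lies in the kernel of (5).

## III. Main Results

### A. The Partition Polytope and a Lower Bound

Let $s(y^T)\in\mathbb R^D$ have blocks $\sum_{t:y_t=k}x_t$ for $2\le k\le K$. The convex hull $\mathcal M_T$ of these points is the partition polytope of the features (see [1]). It has support function $T\Phi_T$, and it is almost surely full-dimensional. Let $\mathcal F_T$ be the union of its faces exposed by some $W$ with distinct $w_k$. The following lemma replaces the count of splittable sequences. "Area" means $(D-1)$-dimensional measure.

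**Lemma 1.** *Almost surely, $\operatorname{area}(\mathcal F_T)\le C^Dd^{(D-1)/2}S_T$.*

*Proof.* We first show that, almost surely, no $W$ with distinct $w_k$ has tied scores at more than $D$ features. Fix $D+1$ times and a pair of labels for each. The tuples consisting of such a $W$ and features with these ties form a manifold of dimension

$$D+(D+1)(d-2)<(D+1)(d-1).$$

Its projection to the features is therefore null.

The experts form an exponential family with statistic $s(y^T)$. Every interior point $\mu$ of $\mathcal M_T$ is the mean of $s$ under some expert, namely the minimizer of the coercive function $W\mapsto\log\sum_{y^T}e^{\langle W,s(y^T)-\mu\rangle}$. By compactness, every $\mu\in\mathcal F_T$ is the mean of $s$ under a product law $P_\mu$ satisfying

$$P_\mu(y^T)\le P^*(y^T):=\sup_W\prod_tp_{y_t}(W,x_t).$$

Let $W$, with distinct $w_k$, expose a face containing $\mu$. Under $P_\mu$, each $y_t$ must maximize $\langle w_k,x_t\rangle$. So at most $D$ labels are random, and $\mathbb E_{P_\mu}|s-\mu|^2\le dD$. Markov's inequality gives

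$$\tfrac12\le\sum_{y^T}P^*(y^T)\,1\{|s(y^T)-\mu|\le\sqrt{2dD}\}.$$

Integrate over $\mu\in\mathcal F_T$. The part of a convex surface inside a ball has area at most that of the ball's boundary, which here is at most $C^Dd^{(D-1)/2}$. ∎

To show that $\mathcal F_T$ is large, we need weights at which $\Phi$ is curved in every direction except the radial one. For $0<\alpha\le1/2$, call $W$ *$\alpha$-rigid* if $\alpha\le|w_k-w_l|\le1/\alpha$ for all pairs, and every pair $\{k,l\}$ meeting $\{1,2\}$ has two further properties:

- $\sigma_{kl}(F_{kl})\ge\alpha$;
- every other $w_j$ is at distance at least $\alpha$ from the line through $w_k$ and $w_l$.

**Lemma 2.** *Let $W^0$ be $\alpha$-rigid and let $\kappa=(\alpha/K)^{C_0}$, with $C_0$ a large absolute constant. If $|w_k-w_k^0|\le\kappa$ for all $k$, then $W$ is $\alpha/2$-rigid, and its cell probabilities differ from those of $W^0$ by at most $\alpha/2$. If $W$ is also generic, then $\nabla^2\Phi(W)[V]\ge4\kappa|V|^2$ for all $V\perp W$.*

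*Proof.* Let $P_{kl}$ be the orthogonal projection onto $(w_k-w_l)^\perp$, and let $g$ be standard Gaussian in $\mathbb R^d$. Both $\sigma_{kl}(F_{kl})$ and $\mathbb P(\mathcal C_k)$ have the form $\mathbb P(\langle n_j,g\rangle\ge0\text{ for all }j)$. The normals are $n_j=P_{kl}(w_k-w_j)$ for $j\ne k,l$ in the first case, and $n_j=w_k-w_j$ for $j\ne k$ in the second. For the cells and for the pairs meeting $\{1,2\}$, these normals have length at least $\alpha$ at $W^0$ and move by at most $C\kappa/\alpha^2$. Rotating one normal by an angle $\beta$ changes the probability by at most $\beta$. This proves the first two claims.

Put $q=\nabla^2\Phi(W)[V]$. For a unit vector $e\perp w_k-w_l$ we have $\sigma_{kl}(|\langle e,x\rangle|\le s)\le Cs$. Hence, for pairs meeting $\{1,2\}$,

$$v^\top A_{kl}v\ge c\alpha^4|P_{kl}v|^2,\qquad\text{so}\qquad |P_{kl}(v_k-v_l)|\le C\alpha^{-2}\sqrt q .$$

Subtract from $V$ the multiple of $W$ that makes $v_2\perp w_2$. This preserves the projections above and, since $V\perp W$ initially, does not decrease $|V|$. Now $|v_2|=|P_{12}v_2|\le C\alpha^{-2}\sqrt q$.

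For $k\ge3$ it follows that $|P_{1k}v_k|$ and $|P_{2k}v_k|$ are at most $C\alpha^{-2}\sqrt q$. The sine of the angle between $w_k-w_1$ and $w_k-w_2$ is at least $\alpha^2/4$. Thus $|v_k|\le C\alpha^{-4}\sqrt q$, and $|V|^2\le CK\alpha^{-8}q$. ∎

We shall twice use the fact that three unit vectors at mutual distances at least $s$ form a triangle with heights at least $s^2/2$. This holds because the circumradius is at most $1$.

**Lemma 3.** *With probability at least $1-(d/T)^{1/4}$, we have $S_T\ge K^{-CD}(T/d)^{D-1}$.*

*Proof.* Take

$$w_1=e_1,\qquad w_2=-e_1,\qquad w_k=\cos(k/K)\,e_2+\sin(k/K)\,e_3\quad(3\le k\le K).$$

In the direction $-e_2$, labels $1$ and $2$ tie and beat the others by at least $1/2$. For $i\le2<k$, labels $i$ and $k$ tie in the direction $w_i+w_k$ and beat the others by at least $c/K^2$. Membership in each of these walls depends only on the direction of a planar projection of $x$, so each has $\sigma$-measure at least $c/K^2$. After translation we obtain a $c/K^2$-rigid point $W^0$.

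Let $\kappa\ge K^{-C}$ be given by Lemma 2. Let $\mathcal B$ be the ball of radius $\kappa$ about $W^0$ in the hyperplane $W^0+(W^0)^\perp$, and let $\pi$ be the orthogonal projection onto $(W^0)^\perp$. Every $W\in\mathcal B$ is generic. A vector $V\perp W^0$ keeps at least half its length when projected onto $W^\perp$. Hence $\Phi$ is $\kappa$-strongly convex on $\mathcal B$.

By (4), we have $\sup_{\mathcal B}|\Phi_T-\Phi|<\kappa^3/8$ outside an event of probability at most $K^{C}\sqrt{d/T}$. Suppose this bound holds. Let $\mu\in(W^0)^\perp$ satisfy $|\mu-\pi\nabla\Phi(W^0)|\le\kappa^2/4$. On the boundary of $\mathcal B$, the function $\Phi-\langle\mu,\cdot\rangle$ exceeds its value at $W^0$ by at least $\kappa^3/4$. So $\Phi_T-\langle\mu,\cdot\rangle$ has a minimizer $W$ in the relative interior of $\mathcal B$, and $\mu\in\pi\,\partial\Phi_T(W)$.

The set $T\partial\Phi_T(W)$ is the face of $\mathcal M_T$ exposed by $W$. Thus $\pi\mathcal F_T$ contains a ball of radius $T\kappa^2/4$, and Lemma 1 gives

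$$S_T\ge c^D\big(T\kappa^2/\sqrt{dD}\big)^{D-1}\ge K^{-CD}(T/d)^{D-1}.$$

If $T/d$ exceeds a suitable fixed power of $K$, the failure probability is at most $(d/T)^{1/4}$. Otherwise the claim follows from $S_T\ge1$ after enlarging $C$. ∎

### B. A Matching Upper Bound

We first bound the value of a likelihood at one point by an integral around that point. For a positive definite matrix $N$, write $|V|_N^2=V^\top N^{-1}V$.

**Lemma 4.** *For every convex $C^2$ function $f$ on $\mathbb R^D$ and every $W_0$,*

$$e^{-f(W_0)}\le\frac1{\sqrt{\det N}}\int_{|W-W_0|_N\le3\sqrt D}e^{-f(W)}\det\big(I+N\nabla^2f(W)\big)\,dW .$$

*Proof.* By an affine change of variables, assume $N=I$ and $W_0=0$. For $\theta\in[0,1]$, let $J_\theta(\xi)$ minimize $\theta f(W)+|W-\xi|^2/2$. Then $J_\theta=(\mathrm{id}+\theta\nabla f)^{-1}$ depends continuously on $\theta$, and both $J_\theta$ and $\mathrm{id}-J_\theta$ are 1-Lipschitz [14].

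Take $\theta=1$ if $|J_1(0)|\le2\sqrt D$. Otherwise take $\theta\in(0,1)$ with $|J_\theta(0)|=2\sqrt D$. For $|\xi|\le\sqrt D$, the point $W=J_\theta(\xi)$ satisfies $|W|\le3\sqrt D$ and

$$\theta f(W)+|W-\xi|^2/2\le\theta f(0)+|\xi|^2/2 .$$

In the first case this gives $f(W)\le f(0)+D/2$. In the second, $|W-\xi|\ge2\sqrt D-|\xi|\ge|\xi|$, so $f(W)\le f(0)$.

Integrate $e^{-f(0)}\le e^{D/2}e^{-f(W)}$ over the ball $|\xi|\le\sqrt D$, whose volume is at least $2^D\ge e^{D/2}$. The claim follows because $d\xi=\det(I+\theta\nabla^2f)\,dW\le\det(I+\nabla^2f)\,dW$. ∎

The logarithmic loss bends too sharply when some $w_k-w_l$ is very large. We replace it by a smaller loss with a separate scale for each pair of labels. Fix numbers $a_{kl}=a_{lk}>0$ and put

$$\tau_{kl}=\max(a_{kl},1),\qquad b_{kl}=\min(a_{kl},1).$$

Call a pair *hard* if $a_{kl}\ge1$, and *soft* otherwise. Given a label $y$, define for $l\ne y$

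$$u_l=\frac{\langle w_l-w_y,x\rangle}{\tau_{yl}},\qquad\omega_l=\min(1,e^{u_l}),\qquad\Omega=\sum_{l\ne y}\omega_l\le K-1 .$$

Let the $\xi_l$ be independent, with a fixed smooth density that is supported in $[0,1]$ and bounded by $2$. Calling $l$ hard or soft according to the pair $\{y,l\}$, set

$$g=\log\Big(1+\sum_{l\text{ soft}}e^{u_l}\Big),\qquad \lambda_y(W,x)=\mathbb E_\xi\max\Big\{g,\ \max_{l\text{ hard}}(u_l-\xi_l)\Big\}.$$

**Lemma 5.** *As a function of $u$, the loss $\lambda_y$ is smooth, convex and 1-Lipschitz in the maximum norm. Moreover,*

$$p_y\le e^{-\lambda_y}\le p_y+e^{-\lambda_y}\sum_lb_{yl}\omega_l,\tag{6}$$

$$e^{-\lambda_y}\le e^{1-\max(0,u_l)}\ \text{ for every }l,\qquad\nabla_u^2\lambda_y\preceq8(1+\Omega)\operatorname{diag}(\omega_l).\tag{7}$$

*Proof.* Convexity, the Lipschitz property and the first part of (7) follow from the definition.

Both $g$ and every hard $u_l$ are at most $-\log p_y$, which gives the left side of (6). Since $\lambda_y\ge g$,

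$$1-e^{\lambda_y}p_y\le1-e^gp_y=\sum_{l\text{ hard}}p_l\le\sum_{l\text{ hard}}\omega_l .$$

This gives the right side.

Write $\lambda_y=g+\Psi((u_l-g)_{l\text{ hard}})$, where $\Psi(s)=\mathbb E\max\{0,\max_l(s_l-\xi_l)\}$ is smooth. The partial derivatives of $\Psi$ are nonnegative and sum to at most $1$. Its Hessian is diagonally dominant, with $\partial_l^2\Psi\le2\cdot1\{s_l\ge0\}$. Thus $\nabla^2\Psi\preceq4\operatorname{diag}(\omega_l)$ at the point in question.

For a direction $h$, both $\nabla^2g[h]$ and $\langle\nabla g,h\rangle^2$ are at most $H:=\sum_{l\text{ soft}}\omega_lh_l^2$. The chain rule now gives

$$\nabla^2\lambda_y[h]\le H+8\sum_{l\text{ hard}}\omega_l(h_l^2+H),$$

which proves (7). ∎

Let $\tilde S_T(A)$ be the Shtarkov sum with $e^{-\lambda_y}$ in place of $p_y$. We apply Lemma 4 with ellipsoids that are stretched in one or two directions along which the loss changes slowly.

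Let $\Sigma$ be the nonsingular covariance matrix of random variables $\zeta_2,\dots,\zeta_K$, and put $\zeta_1=0$ and $N_0=\Sigma\otimes I_d/d$. Let $\Pi$ be a projection of $\mathbb R^D$ that is orthogonal for $|\cdot|_{N_0}$. For $0\le\varepsilon_1,\varepsilon_2\le\varepsilon:=1/(100D^2)$, define

$$N_W=N_0+\varepsilon_1^2\,WW^\top+\varepsilon_2^2\,(\Pi W)(\Pi W)^\top,$$

$$A^+=\{W+V:\ W\in A,\ |V|_{N_W}\le3\sqrt D\}.$$

The vectors $V$ allowed here are exactly those of the form

$$V=V_0+\alpha_1\varepsilon_1W+\alpha_2\varepsilon_2\Pi W,\qquad|V_0|_{N_0}^2+\alpha_1^2+\alpha_2^2\le9D.\tag{8}$$

The determinant formula for a rank-two update gives

$$\sqrt{\frac{\det N_W}{\det N_0}}\ge\max\big\{1,\ \varepsilon_1|W|_{N_0},\ \varepsilon_1\varepsilon_2|\Pi W|_{N_0}|W-\Pi W|_{N_0}\big\}.\tag{9}$$

**Lemma 6.** *Suppose $\operatorname{Var}(\zeta_k-\zeta_l)\le\theta a_{kl}\tau_{kl}$ for all pairs, where $\theta\le1$. Suppose also that for every $W\in A^+$, both $V=\varepsilon_1W$ and $V=\varepsilon_2\Pi W$ satisfy*

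$$|\langle v_l-v_y,x\rangle|/\tau_{yl}\le\sqrt{b_{yl}}\,(1+|u_l|)\qquad\text{for all }x\text{ and all }y\ne l.\tag{10}$$

*Then*

$$\mathbb E\tilde S_T(A)\le3^D\int_{A^+}\frac{e^{CT\Delta(W)}}{\sqrt{\det N_W}}\,dW,$$

*where*

$$\Delta(W)=\sum_y\sum_{l\ne y}b_{yl}\,\mathbb E\Big[(1+\Omega)^3e^{8\theta(1+\Omega)^2}e^{-\lambda_y}\omega_l(1+|u_l|)^4\Big].$$

*Proof.* For $V$ as in (8), the vectors $\varepsilon_1V$ and

$$\varepsilon_2\Pi V=\varepsilon_2\Pi V_0+(\alpha_1\varepsilon_1+\alpha_2\varepsilon_2)\,\varepsilon_2\Pi W$$

have $N_W$-norm at most $6\varepsilon\sqrt D$. So replacing $W$ by $W+V$ changes any $(\xi^\top N_W\xi)^{1/2}$ by a relative amount at most $12\varepsilon\sqrt D$. In particular, $N_W/2\preceq N_{W+V}\preceq2N_W$.

Apply Lemma 4 to $f=\sum_t\lambda_{y_t}(\cdot,x_t)$ at $W_0\in A$, with $N=N_{W_0}$. Replacing $N_{W_0}$ by $N_W$ under the integral costs a factor at most $2^{3D/2}\le3^D$. Extend the integral to $A^+$, so that it no longer depends on $W_0$.

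For positive semidefinite matrices, $\det(I+X+Y)\le\det(I+X)\det(I+Y)$. Use this to factor the determinant over $t$, then sum over $y^T$ and take expectations. We get

$$\mathbb E\tilde S_T(A)\le3^D\int_{A^+}\frac{Z(W)^T}{\sqrt{\det N_W}}\,dW,\qquad Z(W)=\mathbb E\sum_ye^{-\lambda_y}\det(I+N_W\nabla_W^2\lambda_y).$$

Put $\beta_j=\sum_lb_{yl}\omega_l(1+|u_l|)^j$. Split $N_W$ into its three summands, and use (7), (10) and $|x|^2=d$. This gives

$$\det(I+N_W\nabla_W^2\lambda_y)\le e^{8\theta(1+\Omega)\beta_0}\big(1+8(1+\Omega)\beta_2\big)^2 .$$

We have $\beta_0\le\Omega$, $\beta_0\le\beta_2\le\beta_4$ and $\beta_2^2\le\Omega\beta_4$. So the right side is at most $1+C(1+\Omega)^3e^{8\theta(1+\Omega)^2}\beta_4$. With (6) and $\sum_yp_y=1$, this yields $Z\le1+C\Delta$. ∎

We now sort the weights by their scales. Let $n$ and $\Gamma_0$ be the least powers of two with $n\ge2^{12}K^5T/d$ and $\Gamma_0\ge(nT)^2$.

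Given $W$, take a minimum spanning tree $\mathcal T$ of the points $w_k$. Its edge vectors $z_e$ are coordinates on $\mathbb R^D$ with unit Jacobian. Let $r_e$ be the least power of two that is at least $\max(1,|z_e|)$. Let $r_{kl}$ be the largest $r_e$ on the path from $k$ to $l$. By minimality of the tree, $|w_k-w_l|\ge r_{kl}/2$ whenever $r_{kl}>1$. We use the loss $\lambda_y$ with $a_{kl}=r_{kl}/n$.

Let $\rho_0<\rho_1<\cdots$ be the distinct values of $\max(r_e,n)$. We make two reductions.

1. If $\rho_0>n$, multiply all $z_e$ and $r_e$ by $n/\rho_0$. Every pair stays hard and every $u_l$ is unchanged, so the loss is unchanged.
2. Whenever $\rho_{i+1}/\rho_i>\Gamma_0$, multiply $z_e$ and $r_e$, for all edges with $r_e\ge\rho_{i+1}$, by the factor that makes this ratio $\Gamma_0$.

The second step does not affect soft pairs, and it keeps hard pairs hard. It multiplies $w_k-w_l$ and $r_{kl}$ by a common factor, up to an error in $w_k-w_l$ of at most $K/\Gamma_0$ times the new $r_{kl}$. Hence each $u_l$ changes by at most $K\sqrt d\,n/\Gamma_0\le1/T$, and the total loss changes by at most $1$.

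Call the resulting pair $(\mathcal T,r)$ the *pattern* of $W$. The reduced weights lie in

$$A(\mathcal T,r)=\{|z_e|\le r_e\text{ for all }e,\quad|w_k-w_l|\ge r_{kl}/4\text{ whenever }r_{kl}>1\}.$$

For a pattern, put $b_*=\min_er_e/n\le1$. Let $\gamma\le\Gamma_0$ be its largest ratio $\rho_{i+1}/\rho_i$, with $\gamma=1$ if there is none.

**Lemma 7.** *For every $A\subset\mathbb R^D$,*

$$\mathbb E S_T(A)\le K^{CD}(T/d)^{D-1}\max\big\{b_*^{d/12}\min(n,\gamma)^{-1/4}\big\},$$

*where the maximum is over the patterns of points of $A$.*

*Proof.* By (6) and the reductions, $S_T(A)\le e\sum\tilde S_T(A(\mathcal T,r))$, with the sum over these patterns. Fix one of them.

Give $\zeta$ independent increments of variance $a_e\tau_e/K^3$ along the edges of $\mathcal T$. Then $\theta=K^{-2}$ is admissible in Lemma 6. If $\gamma=1$, put $\Pi=0$. Otherwise choose $i$ with $\gamma=\rho_{i+1}/\rho_i$, call the edges with $r_e\ge\rho_{i+1}$ *long*, and let $\Pi$ set the other edge vectors to zero. Take

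$$\varepsilon_1=\varepsilon\sqrt{b_*},\qquad\varepsilon_2=\varepsilon\min(1,\gamma/n).$$

Since $a_e\tau_e\le r_e^2/n$, a displacement (8) changes $z_e$ by at most

$$\frac{3r_e}{K\sqrt n}+6\varepsilon\sqrt D\,r_e\le\frac{r_e}{8K}.$$

Thus on $A(\mathcal T,r)^+$ we have $|z_e|\le2r_e$, and $|w_k-w_l|\ge r_{kl}/8$ whenever $r_{kl}>1$.

Condition (10) holds for $\varepsilon_1W$ because $b_*\le b_{yl}$. For $\varepsilon_2\Pi W$, its left side vanishes unless the path from $y$ to $l$ contains a long edge. In that case $b_{yl}=1$ and $\tau_{yl}\ge\rho_{i+1}/n$, and the left side is at most

$$\varepsilon_2\big(|u_l|+2K\sqrt d\,n/\gamma\big)\le|u_l|+1 .$$

By (7), $e^{-\lambda_y}\omega_l\le e^{1-|u_l|}$. If $r_{yl}>1$, the density of $u_l$ is at most $4\tau_{yl}/r_{yl}$, and $b_{yl}\tau_{yl}/r_{yl}=1/n$. If $r_{yl}=1$, then $b_{yl}=1/n$. Therefore $\Delta\le CK^5/n$, and $T\Delta\le Cd$.

Next, $r_e^2/(a_e\tau_e)=n^2b_e$. Consequently,

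$$\frac{\operatorname{vol}A(\mathcal T,r)^+}{\sqrt{\det N_0}}\le K^{CD}n^D\prod_eb_e^{d/2}.$$

The same identity shows that each edge with $r_e>1$ contributes at least $n^2b_e/4$ to $|W|_{N_0}^2$. We claim that (9) is at least

$$c\,\varepsilon^2\,nb_*\min(n,\gamma)^{1/2}.$$

If all $r_e>1$, this follows from the second term of (9) when $\gamma=1$, and from the third when $\gamma>1$. If some $r_e=1$, then $nb_*=1$. The claim then follows from the first term when $\gamma=1$, and from the second, which is at least $c\varepsilon\sqrt n$, when $\gamma>1$.

Since $d/2-1\ge d/6$ for $d\ge3$, Lemma 6 gives

$$\mathbb E\tilde S_T(A(\mathcal T,r))\le K^{CD}n^{D-1}\min(n,\gamma)^{-1/2}\prod_eb_e^{d/6}.$$

After taking out the maximum in the statement, it remains to sum $\min(n,\gamma)^{-1/4}\prod_eb_e^{d/12}$ over all patterns. There are at most $K^K$ trees. If $\gamma=2^j$, then $r_e\le n2^{jK}$, so the sum of $b_e^{d/12}$ over the values of $r_e$ is at most $7+Kj$. The total is thus at most

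$$K^K\sum_{0\le j\le\log_2\Gamma_0}(7+Kj)^K\big(2^{-j/4}+n^{-1/4}\big)\le K^{CD}.$$

In the last step we used $\log\Gamma_0\le C\log(nd)$ and $(\log s)^{K+1}\le K^{CK}s^{1/4}$ for $s\ge1$. ∎

The two bounds together give our first main result.

**Theorem 1.** *Let $T\ge d\ge3$ and $K\ge2$, and let the features be independent and uniform on a sphere. Then $\mathbb E S_T\le K^{CD}(T/d)^{D-1}$. With probability at least $1-(d/T)^{1/4}$, we have $S_T\ge K^{-CD}(T/d)^{D-1}$. Consequently,*

$$\mathbb E\Big|r_T^*-(D-1)\log\frac Td\Big|\le CD\log K .$$

*Proof.* The first two claims are Lemmas 7 and 3. For the upper deviation, use $\mathbb E(\log(S_T/B))_+\le\mathbb E S_T/B$ with $B=K^{CD}(T/d)^{D-1}$. For the lower deviation, $r_T^*\ge0$, so the exceptional event contributes at most $(d/T)^{1/4}D\log(T/d)\le CD$. ∎

### C. Dependence on the Number of Labels

Put $\Lambda=D+K\log K$. Both bounds in this subsection reduce to the determinant of a graph Laplacian.

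For a pair $e=\{k,l\}$, let $\iota_e\in\mathbb R^{K-1}$ be the vector $e_k-e_l$ with its first coordinate deleted. For $0<\eta\le1/2$, define

$$\bar c_e=c_e+\frac{\eta}{|w_k-w_l|},\qquad\bar A_e=A_e+\frac{\eta I_d}{|w_k-w_l|},$$

$$\bar L=\sum_e\bar c_e\,\iota_e\iota_e^\top,\qquad\bar H=\sum_e\iota_e\iota_e^\top\otimes\bar A_e .$$

By (5), $\bar H$ is a regularization of $\nabla^2\Phi$. We use the following facts about a network with conductances $\bar c_e$ (see [12]):

- $\det\bar L=\sum_{\mathcal T}\prod_{e\in\mathcal T}\bar c_e$, summed over spanning trees (the matrix-tree theorem).
- The effective resistances $R_e=\iota_e^\top\bar L^{-1}\iota_e$ satisfy $\sum_e\bar c_eR_e=K-1$ and $R_e\ge1/\sum_f\bar c_f$.
- Contracting $e$ multiplies $\det\bar L$ by $R_e$.

**Lemma 8.** *For generic $W$, we have $\det\bar H\ge(4^{-d}\eta^3)^{K-1}(\det\bar L)^d$.*

*Proof.* We first show that $B_e=\bar A_e/\bar c_e$ satisfies $\det B_e\ge4^{-d}\eta^3$. Put $\alpha=\sigma_e(F_e)$. If $\phi_d\alpha\le\eta$, then $B_e\succeq I/2$, which suffices.

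Otherwise $B_e\succeq X/2+\eta I$, where $X$ is the second moment matrix of the uniform law on $F_e$. Let $X'$ be its restriction to the hyperplane containing $F_e$. By Markov's inequality, at least half of $F_e$ lies in the ellipsoid $x^\top X'^{-1}x\le2d$. So do the segments joining these points to the origin. Comparing volumes gives $\alpha/2\le2^{(d-1)/2}\sqrt{\det X'}$. Since $\alpha\ge\eta$,

$$\det B_e\ge\eta\,2^{1-d}\det X'\ge4^{-d}\eta^3 .$$

The vectors $\beta_e=\sqrt{\bar c_e}\,\bar L^{-1/2}\iota_e$ satisfy $\sum_e\beta_e\beta_e^\top=I$. Hence

$$\sum_e\beta_e\beta_e^\top\otimes B_e=U^\top\Big(\bigoplus_eB_e\Big)U,$$

where $U$ is the isometry with blocks $\beta_e^\top\otimes I_d$. Jensen's inequality, applied to each vector of an orthonormal eigenbasis of this matrix, yields

$$\log\frac{\det\bar H}{(\det\bar L)^d}\ge\operatorname{tr}\,U^\top\Big(\bigoplus_e\log B_e\Big)U=\sum_e|\beta_e|^2\log\det B_e .$$

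Finally, $\sum_e|\beta_e|^2=K-1$. ∎

**Theorem 2.** *For all $d\ge3$ and $K\ge2$, with features as in Theorem 1,*

$$\limsup_{T\to\infty}\ \mathbb E\Big|r_T^*-(D-1)\log\frac{T\sqrt{\log K}}D\Big|\le C(D+K\log K).$$

*Proof.* For $d=3$ or $K=2$ this follows from Theorem 1, so let $d\ge4$ and $K\ge3$. As in the proof of Theorem 1, it suffices to show, for fixed $d$ and $K$, that

$$\mathbb P\Big(S_T<e^{-C\Lambda}T^{D-1}\big(\sqrt{\log K}/D\big)^D\Big)=O(T^{-1/2}),\tag{11}$$

$$\limsup_{T\to\infty}T^{1-D}\,\mathbb E S_T\le e^{C\Lambda}\big(\sqrt{\log K}/D\big)^D.\tag{12}$$

*a) Lower Bound:* Let $\det{}'\nabla^2\Phi(W)$ be the determinant of (5) on $W^\perp$. Let $J$ be its integral over the generic unit vectors $W$, with respect to area on the sphere.

The surface area measure of a convex body assigns to a set of unit normals the area of the faces they expose. It is weakly continuous in the Hausdorff metric. Where the support function is $C^2$, its density is the determinant of the Hessian on the tangent space [16, Sections 2.5 and 4.2]. The generic set is open, so (4) gives $\operatorname{area}(\mathcal F_T)\ge T^{D-1}J/2$ with probability $1-O(T^{-1/2})$. By Lemma 1, (11) will follow from

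$$J\ge e^{-C\Lambda}d^{-D/2}\big(\sqrt{\log K}/K\big)^D.\tag{13}$$

We construct many rigid weights whose cells all have probability at least $c/K$. Work on the unit sphere of $\{e_1,e_2\}^\perp$. Call $(\vartheta_3,\dots,\vartheta_K)$ *admissible* if these unit vectors are at mutual distances at least $1/(8K^2)$ and, for each $k$, the set

$$\{\xi:\ \langle\vartheta_k,\xi\rangle\ge\max(0,\max_j\langle\vartheta_j,\xi\rangle)\}$$

has normalized measure at least $1/(32K)$.

Draw $2K$ independent uniform points, and place a cap of measure $1/(16K)$ about each. The expected fraction of a given cap covered by the others is at most $1/8$. Applying Markov's inequality twice shows that, with probability at least $1/2$, at least $K$ caps are at most half covered. The separation condition fails with probability at most $1/4$. So some $K-2$ of the points are admissible with probability at least $1/4$. By symmetry, a uniform $(K-2)$-tuple is admissible with probability at least $4^{-K-1}$.

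Given an admissible tuple, put $w_1=e_1$, $w_2=e_2$ and $w_k=\vartheta_k$. Let $Z_k=\langle w_k,g\rangle$ with $g$ standard Gaussian. Each of $Z_1,Z_2$ is independent of all the other scores. For $k\ge3$, it follows that $\mathbb P(\mathcal C_k)\ge1/(128K)$. For $k\le2$, choose $h$ with $\mathbb P(Z_k>h)=1/(2K)$. All other scores are below $h$ with probability at least $1/2$, so $\mathbb P(\mathcal C_k)\ge1/(4K)$.

Let $\varphi$ be the normal density. For $i\le2$ and $k\ne i$, conditioning on $Z_i=Z_k$ gives

$$\sigma_{ik}(F_{ik})=\frac{\mathbb E\big[\varphi(Z_k)\,1\{Z_k=\max_{j\ne i}Z_j\}\big]}{\mathbb E\varphi(Z_k)}\ge\frac c{K^2}.$$

Here we used that $Z_k^2>2\log(512K)$ has probability at most $1/(256K)$. The configuration is therefore $c/K^4$-rigid. Let $\kappa\ge K^{-C}$ be as in Lemma 2.

Let $\mathcal G\subset\mathbb R^D$ be obtained from these configurations by moving each of $w_2,\dots,w_K$ by at most $\kappa$, and then translating by $-e_1$. For $k\ge3$, it suffices to count radial moves and moves in $\operatorname{span}(e_1,e_2)$. With $\mathbb B^j$ the unit ball of $\mathbb R^j$, we obtain

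$$\operatorname{vol}\mathcal G\ge4^{-K-1}\kappa^d\operatorname{vol}(\mathbb B^d)\big(c\kappa^3\operatorname{vol}(\mathbb B^{d-2})\big)^{K-2}\ge e^{-C\Lambda}d^{-D/2}.\tag{14}$$

Let $W\in\mathcal G$ be generic. Its cells have probability at least $1/(256K)$. The Gaussian isoperimetric inequality [3] implies that a set with measure in $[m,1-m]$ has Gaussian perimeter at least $cm\sqrt{\log(1/m)}$. For a nonempty proper subset $I\subset[K]$, the cone over $\bigcup_{k\in I}\mathcal C_k$ has Gaussian perimeter

$$(2\pi)^{-1/2}\sum_{k\in I,\,l\notin I}\sigma_{kl}(F_{kl}).$$

Since $|w_k-w_l|\le3$, every cut of the network has conductance at least $\chi=c\sqrt{\log K}/K$.

A network on $j\ge2$ vertices with this property has total conductance at least $j\chi/2$. It therefore has an edge with $R_e\le2/\chi$. Contraction preserves the property, so induction gives $\det\bar L\ge(\chi/2)^{K-1}$.

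Choose $\eta=K^{-C}$ so small that $\bar H\preceq\nabla^2\Phi+\kappa I$ on $\mathcal G$. Lemmas 2 and 8 then give

$$\det{}'\nabla^2\Phi\ge2^{-D}\det\bar H\ge e^{-C\Lambda}\big(\sqrt{\log K}/K\big)^D .$$

The left side is homogeneous of degree $1-D$, and $|W|\le3\sqrt K$ on $\mathcal G$. Polar coordinates give $\int_{\mathcal G}\det{}'\nabla^2\Phi\le3\sqrt K\,J$. Together with (14), this proves (13).

*b) Upper Bound:* From now on $\eta=K^{-3}$. Let $m(W)$ and $M(W)$ be the least and greatest of the distances $|w_k-w_l|$.

*Step 1: removing extreme scales.* Put

$$\delta=K^{-C_1K},\qquad\gamma_0=K^{C_1D},\qquad\Gamma=2^{13}K^6\gamma_0^K/\delta,$$

and let $T$ be large. If $m(W)\le\delta T/d$, the pattern of $W$ has $b_*\le\delta$. If $m(W)>\delta T/d$ and $\gamma<\gamma_0$, the second reduction was not used, and so

$$M(W)\le K\gamma_0^K\max(n,2m(W))\le\Gamma m(W).$$

For a large absolute constant $C_1$, Lemma 7 shows that the weights outside $\{m\ge\delta T/d,\ M\le\Gamma m\}$ contribute at most $(T/D)^{D-1}$ to $\mathbb E S_T$. This is within (12).

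*Step 2: choosing local scales.* Let

$$\mathcal U=\{\delta/d\le m\le8K^2,\ M\le\Gamma m\},\qquad\mathcal U^*=\{\delta/(8d)\le m\le64K^2,\ M\le2\Gamma m\}.$$

For small $h$, take a maximal $h$-separated set of unit vectors satisfying $M\le\Gamma m$. About each, take the caps $O$ and $O^*$ of radii $h$ and $2h$. For $s\in2^{\mathbb Z}$, form

$$B=[s,2s]\cdot O,\qquad B^*=[s/2,4s]\cdot O^*,$$

and keep the finitely many $B$ that meet $\mathcal U$. These cover $\mathcal U$. The sets $B^*$ lie in $\mathcal U^*$ and overlap at most $C^D$ times. Also, $\inf_{B^*}m\ge m(W)/8$ for every $W\in B$.

Fix $B$. Put $\hat c_e=\sup_{B^*}\bar c_e$, and let $\hat L$ be the corresponding Laplacian. Choose $\Sigma$ to maximize $\det\Sigma$ subject to

$$\sum_e\hat c_ea_e\le D,\qquad a_e:=(\iota_e^\top\Sigma\,\iota_e)^{1/2}.$$

The Lagrange condition reads $\Sigma^{-1}=d^{-1}\sum_e(\hat c_e/a_e)\,\iota_e\iota_e^\top$; the multiplier is found by taking the trace against $\Sigma$. Hadamard's inequality gives $\prod_{e\in\mathcal T}a_e\ge\sqrt{\det\Sigma}$ for every spanning tree. The matrix-tree theorem then yields $(\det\Sigma)^{-1/2}\le d^{1-K}\det\hat L$, that is,

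$$(\det N_0)^{-1/2}\le d^{-D/2}(\det\hat L)^d.\tag{15}$$

Moreover, $a_e^2$ is the effective resistance of $e$ for the conductances $\hat c_f/(da_f)$. Applying the resistance bound to the smallest $a_e$ gives

$$\min_ea_e\ge\frac d{\sum_e\hat c_e}\ge\frac{d\,\inf_{B^*}m}{K^2}\ge\frac\delta{8K^2}.$$

We use these $a_e$ to define the loss on $TB$. If $B$ contains a point with $m=8K^2$, the last display shows that all pairs are hard. In that case the loss is unchanged when the weights and the $a_e$ are multiplied by a common factor larger than $1$. So $\sum_B\tilde S_T(TB)$ bounds the contribution of all weights left by Step 1, including those with $m>8K^2T$.

*Step 3: the limit in $T$.* Apply Lemma 6 to $TB$ with $\theta=1$, $\Pi=0$ and $\varepsilon_1=\varepsilon\sqrt{\delta/(8K^2)}$. Condition (10) holds, and $(TB)^+\subset TB^*$ for large $T$.

For $W\in B^*$ we have $a_{kl}\le D|w_k-w_l|/\eta$. By Cauchy–Schwarz, $|W|_{N_0}\ge|w_k-w_l|/a_{kl}\ge\eta/D$. Hence (9), evaluated at $TW$, is at least $Te^{-C\Lambda}$.

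Now let $W\in B^*$ be generic, and consider the term $(y,l)$ of $\Delta(TW)$. The density of $u_l$ is at most $\phi_d\tau_{yl}/(T|w_l-w_y|)$. Conditionally on a fixed value of $u_l$, the feature tends, as $T\to\infty$, to a point with law $\sigma_{yl}$. Almost surely, every other $u_j$ then tends to $\pm\infty$.

Off the wall $F_{yl}$, some $u_j\to+\infty$, so $e^{-\lambda_y}\to0$. On the wall, all of them tend to $-\infty$, so $\limsup\Omega\le1$. The integrand is at most a constant depending on $K$ times $(1+|u_l|)^4e^{-|u_l|}$. Therefore $T\Delta(TW)$ is bounded uniformly on $B^*$, and the reverse Fatou lemma gives

$$\limsup_{T\to\infty}T\Delta(TW)\le C\sum_ec_e(W)\,a_e\le CD .$$

Lemma 6 and (15) now yield

$$\limsup_{T\to\infty}T^{1-D}\,\mathbb E\tilde S_T(TB)\le e^{C\Lambda}d^{-D/2}\operatorname{vol}(B^*)(\det\hat L)^d .$$

Sum over $B$ and let $h\to0$. The functions $\bar c_e$ are bounded on $\mathcal U^*$, homogeneous of degree $-1$, and continuous at generic points. So, in the limit, $\hat c_e\le8\bar c_e(W)$ for the sets $B^*$ containing a given generic $W$. Thus (12) follows once we prove

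$$\int_{\mathcal U^*}(\det\bar L)^d\,dW\le e^{C\Lambda}\big(\sqrt{d\log K}/D\big)^D.\tag{16}$$

*Step 4: the integral.* Divide $\mathcal U^*$ according to the minimum spanning tree and the numbers $r_e\in2^{\mathbb Z}$ with $r_e/2<|z_e|\le r_e$. There are at most $K^K(CD^3)^K\le e^{C\Lambda}$ parts. On each part, $r_{kl}/2\le|w_k-w_l|\le Kr_{kl}$. Consider the strictly convex function

$$\Phi_r(W)=\Phi(W)+\eta\sum_{k<l}\frac{|w_k-w_l|^2}{r_{kl}} .$$

At generic points of the part, $\nabla^2\Phi_r\succeq\bar H$. The gradient of $\Phi_r$ is injective. Each block of the gradient of the added sum has length at most $2\eta K^2=2/K$. So $\nabla\Phi_r$ maps the part into the convex body with support function

$$\psi(V)=\Phi(V)+\frac2K\sum_k|v_k| .$$

By Urysohn's inequality [16], a convex body in $\mathbb R^D$ with support function $\psi$ has volume at most $(C\,\mathbb E\psi(G)/D)^D$, where $G$ is standard Gaussian. Here $\mathbb E\psi(G)\le\sqrt{2d\log K}+2\sqrt d$. Changing variables, the integral of $\det\bar H$ over each part is at most $(C\sqrt{d\log K}/D)^D$. Lemma 8 now gives (16), which completes the proof. ∎
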